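\documentclass[11pt]{article}

\usepackage{mathpazo}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{empheq}
\usepackage{xcolor}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\definecolor{myblue}{rgb}{0.9,0.9,0.98}
\newcommand*\mybluebox[1]{\colorbox{myblue}{\hspace{1em}#1\hspace{1em}}}
\setlist[enumerate]{label={\rm(\roman*)},itemsep=0.3em}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\nnn}{{n\in\NN}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\ran}{\operatorname{ran}}
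\newcommand{\cran}{\overline{\operatorname{ran}}\,}
\newcommand{\BN}{Bo\c{t}--Nguyen}

\title{\textsf{\BN\ Acceleration, Convex Combinations,\\
and a Short Proof of Strong Convergence in the Linear Case}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In 2026, Bauschke and Gao studied the \BN\ acceleration for a linear
nonexpansive operator. They proved that the iterates are weighted ergodic means
with positive weights, that they converge weakly to the fixed point nearest to
the starting point, and that they converge strongly if the parameter $\alpha$
equals $4$. We derive all three results from one elementary identity, which turns
the momentum step into a pair of convex combinations. The proof is
self-contained, and it gives strong convergence for every $\alpha>2$, as
Bauschke and Gao conjectured.
\end{abstract}

\noindent{\small\textbf{2020 Mathematics Subject Classification:}
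Primary 47H09, 47J26; Secondary 47A35, 65K05.}

\noindent{\small\textbf{Keywords:} \BN\ acceleration, Lorentz condition,
mean ergodic theorem, nonexpansive mapping, strong convergence.}

\section{Introduction}

Our standing assumption is that
\begin{empheq}[box=\mybluebox]{equation}
\text{$X$ is a real Hilbert space,}\quad \alpha>2,
\quad\text{and}\quad \beta:=\alpha/2>1.
\end{empheq}
Bo\c{t} and Nguyen \cite{BN} accelerated the Krasnoselskii--Mann iteration by
means of a momentum term. For the basic version of their method, a Lyapunov
analysis gives the following result, which we quote for context only.

\begin{fact}[\BN\ acceleration]
\label{f:BN}
{\rm\cite[Theorems~3.4 and 3.5]{BN}}
Suppose that $T\colon X\to X$ is nonexpansive and has a fixed point, that
$x_1=x_0\in X$, and that
\begin{equation}
\label{e:BN}
(\forall n\geq1)\quad
x_{n+1}=\Big(1-\frac{\alpha}{2(n+\alpha)}\Big)x_n
+\frac{\alpha}{2(n+\alpha)}Tx_n+\frac{n}{n+\alpha}(Tx_n-Tx_{n-1}).
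\end{equation}
Then $(x_n)_\nnn$ has a weak limit in $\Fix T$, and both $\|x_{n+1}-x_n\|$ and
$\|x_n-Tx_n\|$ are $o(1/n)$.
\end{fact}

If $T$ is \textbf{linear}, then $x_{n+1}=\sum_{k=0}^n c_{n,k}T^kx_0$, with weights
$c_{n,k}$ that depend on neither $T$ nor $x_0$. In this setting, we give a short
proof of the following \textbf{main results}:
\begin{itemize}
\item[\bf R1] The weights $c_{n,0},\ldots,c_{n,n}$ are \emph{positive}, they sum to
$1$, and $\max_kc_{n,k}\to0$. The matrix $(c_{n,k})$ is \emph{regular} and
satisfies the \emph{Lorentz condition} (see Theorem~\ref{t:weights}).
\item[\bf R2] For \emph{every} $\alpha>2$, the iterates converge \emph{strongly} to
$P_{\Fix T}x_0$ (see Theorem~\ref{t:strong}).
\end{itemize}

These statements contain the three main results of Bauschke and Gao
\cite[Theorems~4.4, 4.5, and 5.5]{BG}. They obtained the Lorentz condition and
strong convergence for $\alpha=4$, and they conjectured both for all $\alpha>2$
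\cite[Conjecture~6.1]{BG}. Their proof that $c_{n,k}\to0$ analyzes the ratios
$c_{n,k}/c_{n,0}$ by induction on $k$. Their weak convergence theorem relies on
Fact~\ref{f:BN}. For $\alpha=4$, they find a closed formula for the weights,
deduce unimodality, and apply Cohen's ergodic theorem \cite{Cohen}.

None of these steps is needed here. The point is that $\Id$ and $T$ play
symmetric roles in \eqref{e:BN}. A single identity can therefore be used twice:
it shows that $x_{n+1}$ is within $O(1/n)$ of $x_n$, and also of $Tx_n$. The same
identity makes the positivity of the weights evident.

Section~\ref{s:identity} contains this identity, and Section~\ref{s:main} deduces
\textbf{R1} and \textbf{R2}. Two by-products, which play no role in the main
proof, are recorded in Section~\ref{s:beyond}. We write $\NN=\{0,1,2,\ldots\}$;
for other notation, see \cite{BC}.

\section{The Momentum Step as a Pair of Convex Combinations}
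\label{s:identity}

No inner product is needed in this section. Suppose that
\begin{empheq}[box=\mybluebox]{equation}
\text{$Y$ is a real normed space and $T\colon Y\to Y$ is linear and nonexpansive.}
\end{empheq}
Let $x_0,x_1\in Y$ be arbitrary, and generate $(x_n)_\nnn$ by \eqref{e:BN}, that is,
by
\begin{empheq}[box=\mybluebox]{equation}
\label{e:rec}
(\forall n\geq1)\quad (n+2\beta)x_{n+1}=(n+\beta)(x_n+Tx_n)-nTx_{n-1}.
\end{empheq}
Because $\beta>1$, the numbers
\begin{equation}
\lambda_n:=\frac{\beta}{n+2\beta}
\quad\text{and}\quad
\mu_n:=\frac{n+1+\beta}{n+2\beta}
\end{equation}
lie in $\left]0,1\right[$.

\begin{lemma}[two convex combinations]
\label{l:key}
Let $(A,B)$ be either $(\Id,T)$ or $(T,\Id)$, and set
$w_n:=x_n+\frac n\beta(x_n-Ax_{n-1})$ for $n\geq1$. Then, for every $n\geq1$,
\begin{equation}
\label{e:key}
x_{n+1}=(1-\lambda_n)Ax_n+\lambda_nBw_n
\quad\text{and}\quad
w_{n+1}=(1-\mu_n)Ax_n+\mu_nBw_n.
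\end{equation}
\end{lemma}
\begin{proof}
In both cases, $A+B=\Id+T$ and $BA=T$. Hence \eqref{e:rec} says that
\begin{equation*}
(n+2\beta)(x_{n+1}-Ax_n)=(n+\beta)Bx_n-nBAx_{n-1}-\beta Ax_n=\beta(Bw_n-Ax_n),
\end{equation*}
which is the first formula. The second follows because
\begin{equation*}
w_{n+1}-Ax_n=\Big(1+\frac{n+1}{\beta}\Big)(x_{n+1}-Ax_n)=\mu_n(Bw_n-Ax_n).
\qedhere
\end{equation*}
\end{proof}

\begin{corollary}[velocity and residual]
\label{c:res}
Set $M:=\max\{\|x_0\|,\|x_1\|\}$. Then, for every $n\geq1$,
\begin{equation}
\label{e:res}
\|x_n\|\leq3M,\qquad
\|x_{n+1}-x_n\|\leq\frac{\alpha+4}{n+\alpha}M,\qquad
\|x_n-Tx_n\|\leq\frac{2\alpha+8}{n+\alpha}M.
\end{equation}
\end{corollary}
\begin{proof}
Take either pair $(A,B)$. Since $A$ and $B$ do not increase norms, \eqref{e:key}
shows that $\max\{\|x_n\|,\|w_n\|\}$ is nonincreasing in $n$. For $n=1$, it is at
most $(1+2/\beta)M\leq3M$. This gives the first bound, and also
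\begin{equation*}
\|x_{n+1}-Ax_n\|=\lambda_n\|Bw_n-Ax_n\|
\leq2\lambda_n(1+2/\beta)M=\frac{\alpha+4}{n+\alpha}M.
\end{equation*}
The case $A=\Id$ is the second bound. Adding the cases $A=\Id$ and $A=T$ yields
the third.
\end{proof}

\begin{remark}[connections to earlier work]
Writing a momentum method as convex combinations with an auxiliary sequence is a
familiar device for Nesterov-type gradient methods; see, e.g., \cite{Tseng}.
Both sequences $(w_n)_{n\geq1}$ also have precursors for the present method.
\begin{enumerate}
\item For $A=\Id$ and $x_1=x_0$, the coefficients of
$\lambda_nTw_n=x_{n+1}-(1-\lambda_n)x_n$ are the numbers $\delta_{n,k}$ that
Bauschke and Gao use to prove positivity in \cite[Theorem~4.4(ii)]{BG}. Our proof
of positivity below is thus a normalized form of theirs.
\item For $A=T$, \eqref{e:key} is a Halpern iteration with the moving anchor
$w_n$. A continuous-time counterpart appears in the work of Zhang, Zhou, and Zhang
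\cite[Proposition~3.1]{ZZZ}. For other links between momentum and anchoring, see
\cite{BCF,TD}.
\end{enumerate}
Our contribution is to treat the two sequences symmetrically and to combine them.
The triangle inequality then takes the place of a Lyapunov function.
\end{remark}

\section{The Weights, the Lorentz Condition, and Strong Convergence}
\label{s:main}

Define polynomials by $p_{-1}:=p_0:=1$ and
\begin{empheq}[box=\mybluebox]{equation}
\label{e:p}
(\forall n\geq1)\quad
(n+2\beta)p_n(t)=(n+\beta)(1+t)p_{n-1}(t)-ntp_{n-2}(t).
\end{empheq}
For $\nnn$, write $p_n(t)=\sum_{k=0}^nc_{n,k}t^k$, and put $c_{n,k}:=0$ for all
other $k\in\ZZ$. Comparing \eqref{e:p} with \eqref{e:rec}, we see that whenever
$T$ is linear and $x_1=x_0$,
\begin{equation}
\label{e:mean}
(\forall\nnn)\quad x_{n+1}=p_n(T)x_0=\sum_{k=0}^nc_{n,k}T^kx_0.
\end{equation}

\subsection*{The \BN\ Weights}

The matrix $(c_{n,k})$ is called \emph{regular} if $\sum_kc_{n,k}\xi_k\to\xi$ for
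every real sequence $\xi_k\to\xi$. It satisfies the \emph{Lorentz condition} if
$\sum_{k\in\NN}|c_{n,k}-c_{n,k+1}|\to0$.

\begin{theorem}[properties of the weights]
\label{t:weights}
For every $\alpha>2$ and every $\nnn$, the following hold:
\begin{enumerate}
\item\label{i:pos} $c_{n,0},\ldots,c_{n,n}$ are positive and sum to $1$.
\item\label{i:lor} $\displaystyle\max_kc_{n,k}\leq
\sum_{k\in\ZZ}|c_{n,k}-c_{n,k-1}|\leq\frac{2\alpha+8}{n+1+\alpha}$.
\end{enumerate}
Consequently, $(c_{n,k})$ is regular and satisfies the Lorentz condition.
\end{theorem}
\begin{proof}
Let $Y=\RR[t]$ with the norm $\|\sum_ka_kt^k\|_1:=\sum_k|a_k|$, and let $T$ be
multiplication by $t$, which is a linear isometry. By \eqref{e:p},
Section~\ref{s:identity} applies to $x_n:=p_{n-1}$, with $M=1$.

\ref{i:pos}: Let $\Delta_n$ be the set of polynomials of degree $n$ whose $n+1$
coefficients are positive and sum to $1$. If $f,g\in\Delta_{n}$ and
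$0<\lambda<1$, then $(1-\lambda)f+\lambda tg\in\Delta_{n+1}$. Now take
$(A,B)=(\Id,T)$ in Lemma~\ref{l:key}. Since $x_1=w_1=1\in\Delta_0$, induction
and \eqref{e:key} show that $p_n=x_{n+1}$ and $w_{n+1}$ belong to $\Delta_n$.

\ref{i:lor}: The first inequality holds because
$c_{n,k}=\sum_{j\leq k}(c_{n,j}-c_{n,j-1})$. The sum in the middle equals
$\|(1-t)p_n\|_1=\|x_{n+1}-Tx_{n+1}\|_1$, so the second inequality follows from
\eqref{e:res}.

The Lorentz condition is immediate from \ref{i:lor}. Finally, if $\xi_k\to\xi$,
then \ref{i:pos} and \ref{i:lor} give
$|\sum_kc_{n,k}\xi_k-\xi|\leq\frac{2\alpha+8}{n+1}\sum_{k=0}^n|\xi_k-\xi|\to0$.
\end{proof}

\subsection*{Strong Convergence and Identification of the Limit}

It remains to run the classical density argument for the mean ergodic theorem
(see Riesz \cite{Riesz} and Eberlein \cite{Eberlein}), which we include in full.

\begin{theorem}[strong convergence for every $\alpha>2$]
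\label{t:strong}
Let $T\colon X\to X$ be linear and nonexpansive, let $x_1=x_0\in X$, and generate
$(x_n)_\nnn$ by \eqref{e:BN}. Then
\begin{equation}
x_n\to P_{\Fix T}x_0.
\end{equation}
\end{theorem}
\begin{proof}
If $u\perp\ran(\Id-T)$, then $\langle u,Tu\rangle=\|u\|^2$, so
$\|u-Tu\|^2=\|Tu\|^2-\|u\|^2\leq0$ and $u\in\Fix T$. Passing to orthogonal
complements, we obtain
\begin{equation}
\label{e:dense}
(\Fix T)^\perp\subseteq\cran(\Id-T).
\end{equation}
Set $f:=P_{\Fix T}x_0$ and let $\varepsilon>0$. By \eqref{e:dense}, we can write
$x_0=f+(v-Tv)+e$, where $v,e\in X$ and $\|e\|\leq\varepsilon$.
Theorem~\ref{t:weights}\ref{i:pos} gives $p_n(T)f=f$ and $\|p_n(T)\|\leq1$. Hence,
by \eqref{e:mean} and Theorem~\ref{t:weights}\ref{i:lor},
\begin{equation*}
\|x_{n+1}-f\|
=\Big\|\sum_{k=0}^{n+1}(c_{n,k}-c_{n,k-1})T^kv+p_n(T)e\Big\|
\leq\frac{2\alpha+8}{n+1+\alpha}\|v\|+\varepsilon.
\end{equation*}
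Let $n\to\infty$ and then $\varepsilon\to0$.
\end{proof}

This completes the proof of \textbf{R1} and \textbf{R2}.

\begin{remark}[other routes and related results]
The density argument needs only that $(p_n(T))_\nnn$ is bounded, that $p_n(1)=1$,
and that $(\Id-T)p_n(T)\to0$ pointwise. Theorem~\ref{t:strong} could therefore
also be deduced from Fact~\ref{f:BN} and the uniform boundedness principle. That
route rests on the Lyapunov analysis in \cite{BN}, or on its simplification by
Bo\c{t}, Chenchene, and Fadili \cite{BCF}, and it does not give the positivity of
the weights. For results analogous to Theorem~\ref{t:strong} on accelerated
proximal gradient methods, see \cite{BBGM,MNPV}.
\end{remark}

\section{Beyond $x_1=x_0$}
\label{s:beyond}

Section~\ref{s:identity} allows two arbitrary starting points. This freedom lets
us address two further questions from \cite[Section~6]{BG}.

\subsection*{The General \BN\ Iteration}

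The general method of \cite{BN} permits $x_1\neq x_0$ and has a step size $s>0$.
The latter merely replaces $T$ in \eqref{e:BN} by $(1-s)\Id+sT$, which has the same
fixed points and is nonexpansive for the admissible values of $s$. The next result
thus covers the general method in the linear case. For the \emph{weak} limit when
$\Fix T$ is affine, see also \cite[Section~5]{ZZZ}.

\begin{proposition}[two starting points]
Let $T\colon X\to X$ be linear and nonexpansive, let $x_0,x_1\in X$, and generate
$(x_n)_\nnn$ by \eqref{e:BN}. Then $x_n\to P_{\Fix T}z$, where
$z:=(\alpha x_1-x_0)/(\alpha-1)$.
\end{proposition}
\begin{proof}
By linearity, it suffices to treat two cases.

\emph{Case~1:} $x_0,x_1\in(\Fix T)^\perp$.
If $(v_n)_\nnn$ solves \eqref{e:rec}, then so does $(v_n-Tv_n)_\nnn$, and the
latter tends to $0$ by \eqref{e:res}. Thus every solution whose two starting
points lie in $\ran(\Id-T)$ tends to $0$. By the first bound in \eqref{e:res},
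this extends to starting points in $\cran(\Id-T)$. Now \eqref{e:dense} yields
$x_n\to0=P_{\Fix T}z$.

\emph{Case~2:} $x_0,x_1\in\Fix T$.
Then $z$ and all $x_n$ lie in $\Fix T$, and \eqref{e:rec} says that
$(n+\alpha)x_{n+1}-(n+1)x_n$ does not depend on $\nnn$. Its value is
$(\alpha-1)z$, and so $x_{n+1}-z=\frac{n+1}{n+\alpha}(x_n-z)$. Since $\alpha>2$,
we obtain $\|x_n-z\|\leq\|x_0-z\|/(n+1)\to0$.
\end{proof}

\subsection*{Comparison with the Beta-Binomial Distribution}

We first sharpen Corollary~\ref{c:res} for solutions that tend to $0$.

\begin{lemma}[little-$o$ rates]
\label{l:o}
In the setting of Section~\ref{s:identity}, suppose that $x_n\to0$. Then
$\|x_{n+1}-x_n\|$ and $\|x_n-Tx_n\|$ are $o(1/n)$.
\end{lemma}
\begin{proof}
Take either pair $(A,B)$, and let $\varepsilon>0$. For all large $n$, we have
$\|x_n\|\leq\varepsilon$ and hence, by \eqref{e:key},
$\|w_{n+1}\|-\varepsilon\leq\mu_n(\|w_n\|-\varepsilon)$. Since
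$\sum_n(1-\mu_n)=+\infty$, we have $\prod_n\mu_n=0$, and so
$\varlimsup_n\|w_n\|\leq\varepsilon$. Thus $w_n\to0$, and
$\|x_{n+1}-Ax_n\|=\lambda_n\|Bw_n-Ax_n\|=o(1/n)$ for both choices of $A$.
\end{proof}

With $(a)_k:=a(a+1)\cdots(a+k-1)$, the symmetric beta-binomial weights are
\begin{equation}
b_{n,k}:=\binom nk\frac{(\beta)_k(\beta)_{n-k}}{(2\beta)_n},
\quad\text{where $0\leq k\leq n$.}
\end{equation}
The second assertion below is \cite[Conjecture~6.2]{BG}.

\begin{proposition}[$c_{n,k}$ is close to $b_{n,k}$]
For every $\alpha>2$, we have
\begin{equation}
(\forall n\geq1)\quad\sum_{k=0}^n|c_{n,k}-b_{n,k}|\leq\frac{2\alpha+8}{n+\alpha},
\qquad\text{and}\qquad
n\max_{0\leq k\leq n}|c_{n,k}-b_{n,k}|\to0.
\end{equation}
\end{proposition}
\begin{proof}
Again, let $T$ be multiplication by $t$ on $\RR[t]$. The polynomials
$q_n:=\sum_{k=0}^nb_{n,k}t^k$ solve \eqref{e:rec}, as was shown in
\cite[Proposition~3.9]{BG}. To see this directly, argue as for the Gegenbauer
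polynomials: the binomial series gives
\begin{equation*}
G(\zeta):=\big((1-\zeta)(1-t\zeta)\big)^{-\beta}
=\sum_{\nnn}\frac{(2\beta)_n}{n!}q_n(t)\zeta^n,
\end{equation*}
and one compares the coefficients of $\zeta^n$ in
$(1-\zeta)(1-t\zeta)G'(\zeta)=\beta(1+t-2t\zeta)G(\zeta)$.

Let $(h_n)_\nnn$ be the solution of \eqref{e:rec} with $h_0=0$ and $h_1=1/2$.
Since $q_0=1$ and $q_1=(1+t)/2$, the solutions $(p_{n-1}-q_n)_\nnn$ and
$(h_n-Th_n)_\nnn$ have the same two starting points. Therefore,
\begin{equation}
\label{e:diff}
p_n-q_n=(p_n-p_{n-1})+(h_n-Th_n).
\end{equation}
By \eqref{e:res}, each of the two terms on the right has $\|\cdot\|_1$-norm at most
$(\alpha+4)/(n+\alpha)$, which proves the first assertion.

Now equip $\RR[t]$ with the norm $\|\sum_ka_kt^k\|_\infty:=\max_k|a_k|$, for which
$T$ is also an isometry. Telescoping gives $\|g\|_\infty\leq\|g-Tg\|_1$ for every
$g\in\RR[t]$, so $\|p_n\|_\infty\to0$ and $\|h_n\|_\infty\to0$ by \eqref{e:res}.
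Lemma~\ref{l:o} and \eqref{e:diff} now yield $\|p_n-q_n\|_\infty=o(1/n)$.
\end{proof}

\begin{remark}[unimodality]
Bauschke and Gao also conjecture that $(c_{n,k})_{1\leq k\leq n}$ is unimodal for
every $\alpha>2$ \cite[Conjecture~6.5]{BG}. Our argument bypasses this question
and does not settle it.
\end{remark}

\end{document}
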